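# How Close to Optimal Is α-MMD Sample Selection? A Maximum-Principle Dichotomy for Herding without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao et al. select $m$ of $n$ unlabelled samples for annotation by running Generalized Kernel Herding without Replacement (GKHR) on a criterion called $\alpha$-MMD. Their $O(\log m/m)$ guarantee compares the output with the full dataset. We determine what can be guaranteed against the best $m$-subset. We consider continuous, strictly positive definite, characteristic kernels on $\mathbb R^d$ that have unit diagonal and vanish at infinity. For $0.9\le\alpha\le1$ and large $m$, the worst-case error in squared $\alpha$-MMD is $\Theta(1/m)$ if the kernel satisfies Frostman's maximum principle, and $\Theta((1-\alpha)^2+1/m)$ otherwise. We then prove that no such kernel, radial or not, satisfies the principle when $d\ge2$. The lower bounds hold for arbitrarily small $m/n$, and they apply to every ordering of the data at one of two budgets. Hence, for $d\ge2$, the interval $1-\alpha\le1/\sqrt m$ recommended by Shao et al. is, up to a constant factor, the widest one on which GKHR has worst-case error $O(1/m)$.

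## 1 Introduction

When few labels can be afforded, the performance of semi-supervised learning depends on which samples receive them. Shao et al. [17] choose these samples by minimising $\alpha$-MMD. At $\alpha=1$ this criterion is the Maximum Mean Discrepancy (MMD) between the subset and the dataset, and smaller values of $\alpha$ reward diversity. Their algorithm, GKHR, adds one unused sample at a time. Under an assumption on its intermediate scores, they prove [17, Theorem 5.6]

$$
\operatorname{MMD}^2_{k,\alpha}(\mathbf X_{I_m},\mathbf X_n)\le C_\alpha^2+2K\,\frac{2+\log m}{m+1}. \tag{1}
$$

Here $I_m$ indexes the selected samples, $K=\max_xk(x,x)$, and $C_\alpha^2$ is the value of the criterion when the whole dataset is selected.

For $\alpha<1$, the best subset can have a value far below $C_\alpha^2$, and the diversity term is meant to exploit this difference. Uniform random sampling already achieves $C_\alpha^2+K/m$ in expectation. It is therefore natural to ask whether $C_\alpha^2$ in (1) can be replaced by the optimum over all $m$-subsets. One may hope that a low budget, a suitable kernel or a better sequential rule makes this possible.

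We answer the question for continuous, strictly positive definite, characteristic kernels on $\mathbb R^d$ that have unit diagonal and vanish at infinity. We call these kernels *admissible*. The answer depends on a classical property from potential theory. A kernel satisfies *Frostman's maximum principle* if every positive combination of the functions $k(\cdot,x_i)$ attains its maximum at one of the centres $x_i$.

Our contributions are the following.

- **Lower bound.** Suppose an admissible kernel violates the principle, $\alpha$ is bounded away from zero, and $(1-\alpha)^2m$ is large. Then for every $n\ge5m$, GKHR can miss the optimum by $\Omega((1-\alpha)^2)$. On the same dataset, every ordering has such an error at budget $\lfloor m/4\rfloor$ or $m$.
- **Converse.** Under the principle, GKHR is within $4K/m$ of the best subset, for every dataset, budget and $\alpha\in[0,1]$. No assumption on the scores is needed.
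- **Obstruction in two dimensions.** Every admissible kernel on $\mathbb R^d$ with $d\ge2$ violates the principle. The proof uses neither differentiability nor translation invariance.
- **Exact order.** For $\alpha\in[0.9,1]$ and large $m$, we obtain matching upper and lower bounds for every admissible kernel. When $d\ge2$, the worst-case error of GKHR is of no smaller order than the expected error of random sampling.

## 2 Related Work

**Kernel Herding.** Kernel herding [5] is a Frank–Wolfe method [1]. The closest earlier upper bound is due to Pronzato [16, Theorem 1], who allows repeated selections from a finite set. He bounds the excess over the best probability weights by $O(\log m/m)$. He improves this to $O(1/m)$ when the best signed weights of total mass one are nonnegative. Inequality (1) adapts his first bound. Without replacement, samples are used up and the optimal weights change with the budget, so our upper bound has to follow a moving optimum. Herding without replacement has also been studied as a way to order training data [12], which corresponds to $\alpha=1$.

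**Subset Selection and Nested Solutions.** Kirk [10] shows that exact MMD subset selection is NP-hard when the kernel is part of the input. Our lower bounds are unconditional and concern each fixed kernel. They exhibit two budgets with incompatible optima, which is the usual method in incremental optimisation; see, for example, [3]. Our $\Omega(1/m)$ example replicates the Alabama paradox of Hamilton's apportionment method [2].

**Maximum Principles.** The principle originates with Frostman. See Fuglede [8] for general kernels and Choquet [4] for a large class of convolution kernels that satisfy it. Farkas and Nagy [7] characterise it, for continuous symmetric kernels, by the equality of the Chebyshev constant and the transfinite diameter on all compact sets. Coroian and Dragnev [6] use greedily chosen points to solve a constrained energy problem for the logarithmic kernel, an asymptotic precursor of our upper bound at $\alpha=0$. The related condition $\mathbf K_F^{-1}\mathbf 1\ge0$ on Gram matrices appears as positive weighting in the theory of magnitude [11, 14], and as the $n$-step condition in linear complementarity [15]. To our knowledge, neither the dichotomy for GKHR nor the obstruction for general continuous kernels appears in this literature.

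## 3 Problem Setup

A dataset is a list $\mathbf X_n=(x_1,\dots,x_n)$, in which points may repeat. Put

$$
P=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad \nu_I=\sum_{i\in I}\delta_{x_i}\quad(I\subseteq[n]),\qquad \varepsilon=1-\alpha .
$$

For finite signed measures, define the potential, inner product and norm by

$$
U^v(x)=\int k(x,y)\,dv(y),\qquad \langle v,v'\rangle=\int U^v\,dv',\qquad \|v\|^2=\langle v,v\rangle .
$$

The squared $\alpha$-MMD of [17] and the *error* of a subset are

$$
\mathcal L(I)=\Big\|\frac{\nu_I}{|I|}-\alpha P\Big\|^2,\qquad
\operatorname{Err}(I)=\mathcal L(I)-\min_{|J|=|I|}\mathcal L(J).
$$

In this notation $C_\alpha=\varepsilon\|P\|$.

GKHR starts from $I_0=\emptyset$ and sets $I_{t+1}=I_t\cup\{i_{t+1}\}$, where

$$
i_{t+1}\in\mathop{\arg\min}_{i\notin I_t}\;U^{\nu_{I_t}-\alpha tP}(x_i). \tag{2}
$$

We call the minimised quantity the *score*. A *run* is any sequence satisfying (2), with arbitrary tie-breaking. More generally, an *ordering* is a permutation of $[n]$, and it selects its first $t$ indices at budget $t$. An ordering may depend on the data, the kernel and $\alpha$ in any way.

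**Definition 3.1 (Admissible kernel).** A kernel on $\mathbb R^d$ is *admissible* if

1. it is continuous and strictly positive definite;
2. it is characteristic, that is, $\|\mu-\mu'\|>0$ for distinct Borel probability measures $\mu,\mu'$;
3. for every $x$, we have $k(x,x)=1$ and $k(x,z)\to0$ as $|z|\to\infty$.

Gaussian, Laplace, Matérn and inverse multiquadric kernels are admissible once normalised.

Let $\mathcal E_k(m,\alpha,\rho)$ be the supremum of $\operatorname{Err}(I_m)$ over all datasets with $m/n\le\rho$ and all runs. The low-budget setting of [17] is $\rho=1/5$. For comparison, a uniformly random $m$-subset $I$ satisfies, for a kernel with unit diagonal,

$$
\mathbb E\operatorname{Err}(I)\le\mathbb E\,\mathcal L(I)=C_\alpha^2+\frac{1-\|P\|^2}{m}\cdot\frac{n-m}{n-1}\le\varepsilon^2+\frac1m. \tag{3}
$$

## 4 The Maximum Principle and Hard Datasets

### 4.1 Negative Weights

**Definition 4.1 (Maximum principle).** A kernel satisfies the *maximum principle* on a set $\mathcal X$ if

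$$
U^\nu(x)\le\max_{y\in\operatorname{supp}\nu}U^\nu(y)
$$

for every $x\in\mathcal X$ and every nonzero, nonnegative, finitely supported measure $\nu$ on $\mathcal X$. If no set is named, $\mathcal X=\mathbb R^d$.

For a finite set $F$ with positive definite Gram matrix $\mathbf K_F$, define its *weights* and *normalised weights* by

$$
w^F=\mathbf K_F^{-1}\mathbf 1,\qquad \eta^F=\frac{w^F}{\mathbf 1^\top w^F}.
$$

We regard both as signed measures on $F$. The measure $\eta^F$ has mass one, and its potential is a positive constant on $F$. If the maximum principle fails, then some finite set has a negative weight (Lemma A.1).

### 4.2 Idea of the Construction

Take a set $F$ with a negative weight at $b$, add a distant point $z$, and place all the data on $G=F\cup\{z\}$. As long as every location has enough samples, the optimal fractional counts at budget $t$ are $t(\alpha P+\varepsilon\eta^G)$.

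We put only a few samples at $z$. Once they are used up, the optimum moves towards $t(\alpha P+\varepsilon\eta^F)$. Since $\eta^F(b)<\eta^G(b)<0$, this lowers the count at $b$. We choose $P(b)$ so that the optimal count at $b$ is of order $\varepsilon m$ at budget $m/4$, but is less than one at budget $m$. A sequential method cannot return the samples it has already taken.

## 5 Theoretical Analysis

The proofs are in Appendix B.

### 5.1 Lower Bounds

**Theorem 5.1.** Let $k$ be admissible and violate the maximum principle, and let $\alpha_0\in(0,1)$. There are $c,C>0$, depending only on $k$ and $\alpha_0$, with the following property. Whenever

$$
\alpha_0\le\alpha<1,\qquad \varepsilon^2m\ge C,\qquad n\ge5m,
$$

there is a dataset of size $n$ on which:

**(a)** every run of GKHR has $\operatorname{Err}(I_m)\ge c\varepsilon^2$;

**(b)** all index sets $J,I$ with $|J|=\lfloor m/4\rfloor$, $|I|=m$ and $|J\setminus I|\le c\varepsilon m$ satisfy

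$$
\max\{\operatorname{Err}(J),\operatorname{Err}(I)\}\ge c\varepsilon^2 .
$$

Part (b) covers every ordering. It also covers methods that may discard up to $c\varepsilon m$ samples when the budget grows.

A smaller obstruction comes from integrality. It is present for every admissible kernel, even at $\alpha=1$.

**Theorem 5.2.** Let $k$ be admissible, $\alpha\in[0.9,1]$, $m\ge48$ and $\rho>0$. There is a dataset with $m/n\le\rho$ on which every run of GKHR has $\operatorname{Err}(I_m)\ge1/(400m)$. On this dataset, every ordering has error at least $1/(400m)$ at budget $3\lfloor m/4\rfloor$ or $m$.

**Remark 1.** Both theorems hold for datasets of distinct points, with the error constants halved. Indeed, scores and errors are continuous in the data, and there are finitely many index sequences. After a small enough perturbation, every run on the new data is therefore a run on the old data.

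The obstruction also occurs for independent samples.

**Corollary 5.3.** Let $k$ be admissible and violate the maximum principle. Fix $\alpha\in(0,1)$ and an integer $r\ge5$. There are $c>0$ and a smooth, compactly supported density with the following property. For $n=rm$ independent draws, with probability tending to one as $m\to\infty$, every ordering has error at least $c$ at budget $\lfloor m/4\rfloor$ or $m$.

### 5.2 Finite-Sample Upper Bounds for GKHR

Under the maximum principle, (1) can be improved in three ways. The benchmark becomes the best subset, the logarithm disappears, and the assumption on the scores is not needed.

**Theorem 5.4.** Let $k$ be positive semidefinite with $k(x,x)\le K$, and suppose it satisfies the maximum principle on $\{x_1,\dots,x_n\}$. For all $\alpha\in[0,1]$ and $1\le m\le n$, every run of GKHR satisfies

$$
\operatorname{Err}(I_m)\le\frac1m\max_i\|\delta_{x_i}-\alpha P\|^2\le\frac{4K}{m}.
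$$

If $k\ge0$, then $4K$ can be replaced by $2K$.

Without the principle, we have the following bound.

**Proposition 5.5.** Let $k$ be positive semidefinite with $k(x,x)\le1$. For all $\alpha\in[0,1]$ and $1\le m\le n$, every run of GKHR satisfies

$$
\mathcal L(I_m)\le\big(C_\alpha+2/\sqrt m\big)^2 .
$$

### 5.3 Failure of the Maximum Principle in Two Dimensions

One might try to design a kernel on the feature space to which Theorem 5.4 always applies. The next theorem rules this out among admissible kernels when $d\ge2$.

**Theorem 5.6.** Let $k$ be a continuous, positive semidefinite, characteristic kernel on $[0,1]^2$ with $k(x,x)=1$. Then $k$ violates the maximum principle on $[0,1]^2$.

The proof constructs a positive measure whose potential falls off quadratically from its maximum, in a suitable metric. We then cut a hole of radius $h$ around the maximiser. In two dimensions the measure can be chosen so that the hole has mass $O(h^2)$. Removing this little mass leaves the potential higher at the centre of the hole than anywhere on the remaining support.

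### 5.4 The Exact Worst-Case Order

**Theorem 5.7 (Dichotomy).** Let $k$ be admissible on $\mathbb R^d$. There is $c>0$, depending only on $k$, such that the following holds for all $m\ge48$, $\alpha\in[0.9,1]$ and $\rho\in(0,1/5]$.

**(i)** If $k$ satisfies the maximum principle, then

$$
\frac cm\le\mathcal E_k(m,\alpha,\rho)\le\frac4m .
$$

**(ii)** Otherwise,

$$
c\Big((1-\alpha)^2+\frac1m\Big)\le\mathcal E_k(m,\alpha,\rho)\le2(1-\alpha)^2+\frac8m .
$$

If $d\ge2$, case (ii) always holds. Moreover, for any fixed $\alpha\in(0,1)$ and $\rho\in(0,1/5]$, we have $\mathcal E_k(m,\alpha,\rho)\to0$ as $m\to\infty$ if and only if $k$ satisfies the maximum principle.

## 6 Choice of Kernel and Trade-off Parameter

**Kernels on the line.** Both cases of Theorem 5.7 occur when $d=1$. Let $k(x,y)=\psi(|x-y|)$ with $\psi(0)=1$.

If $\psi$ is convex and nonincreasing, then the potential of a positive measure is convex between consecutive support points, and it does not increase as one moves away from the whole support. So the principle holds. This includes the Laplace kernel.

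If instead $1-\psi(r)\sim ar^2$ as $r\to0$, with $a>0$, then $2\psi(r)>1+\psi(2r)$ for small $r$. The measure $\delta_{-r}+\delta_r$ then violates the principle at the origin. This includes the Gaussian kernel.

**The median bandwidth.** Shao et al. use a Gaussian kernel whose bandwidth is the median pairwise distance. This dependence on the data does not remove the lower bound.

**Corollary 6.1.** Let $d\ge2$ and $k(x,y)=\exp(-|x-y|^2/\sigma^2)$. For $\alpha_0=0.96$, the datasets in Theorem 5.1 can be chosen to occupy five locations and to have median pairwise distance exactly $\sigma$. The constants $c$ and $C$ are absolute.

**Graph kernels.** Other data-dependent kernels do avoid the lower bound, in any dimension. Let $\mathbf L$ be the Laplacian of a graph on the samples with nonnegative edge weights. Let $\mathbf D$ be a positive diagonal matrix, and put $\mathbf K=(\mathbf L+\mathbf D)^{-1}$.

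For a nonzero vector $\nu\ge0$, the potential $U=\mathbf K\nu$ has a positive maximum, because $\nu^\top U>0$. At a maximiser $i$ we have $\nu_i=(\mathbf LU)_i+\mathbf D_{ii}U_i>0$. Thus the principle holds on the dataset, and Theorem 5.4 applies.

**Tuning $\alpha$.** Shao et al. recommend $1-\alpha\le1/\sqrt m$ on the basis of an upper bound for the MMD. Theorem 5.7 shows that this scale is also the threshold for the error of GKHR. For an admissible kernel with $d\ge2$ and any sequence $\alpha_m\in[0.9,1]$,

$$
\mathcal E_k(m,\alpha_m,\rho)=O(1/m)\iff 1-\alpha_m=O(m^{-1/2}).
$$

Likewise, the rate $O(\log m/m)$ holds against the best subset if and only if $1-\alpha_m=O(\sqrt{\log m/m})$. By (3), random sampling achieves the same orders in expectation in both ranges.

## 7 Conclusion

For admissible kernels and fixed $\alpha\in(0,1)$, the worst-case error of GKHR tends to zero exactly when the kernel satisfies the maximum principle. This can happen on the line, but not in any higher dimension. Neither a smaller sampling fraction nor a different ordering removes the obstruction. It can be avoided by letting $\alpha$ tend to one, or by using a kernel built from the dataset, such as a graph kernel.

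## A Technical Lemmas

Call a finite set $F$ *mixed* if $w^F$ has a negative entry and no zero entry. Write

$$
\kappa(F)=\sum_{x:\,\eta^F(x)<0}|\eta^F(x)|.
$$

**Lemma A.1.** If a strictly positive definite kernel violates the maximum principle, then a mixed set exists.

*Proof.* Suppose that $w^F\ge0$ for every finite $F$. For $x\notin F$, block inversion shows that $w^{F\cup\{x\}}(x)$ equals $1-U^{w^F}(x)$ divided by a positive Schur complement. Hence $U^{w^F}\le1$ everywhere, with equality on $F$.

Choose a measure $\nu$ that violates the principle at some point $x$ and has a support $F$ of minimum size. Let $r>0$ be the largest number for which $\nu'=\nu-rw^F$ is nonnegative. Passing from $\nu$ to $\nu'$ lowers the potential by exactly $r$ on $F$ and by at most $r$ at $x$. So $U^{\nu'}(x)>\max_FU^{\nu'}$. In particular $\nu'\ne0$, and $\nu'$ is a violating measure with smaller support. This is a contradiction.

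Thus some $w^F$ has a negative entry. Deleting the points of weight zero leaves the other weights unchanged. ∎

**Lemma A.2.** Let $k$ be admissible and let $F$ be mixed.

**(a)** For every $\kappa_0>0$ there is a mixed set $F'\supseteq F$ with $\kappa(F')\le\kappa_0$.

**(b)** For all sufficiently distant $z$, the measures $\eta=\eta^F$ and $\xi=\eta^{F\cup\{z\}}$ satisfy, for every $x\in F$,

$$
0<\xi(z)<1,\qquad 0<\frac{\xi(x)}{\eta(x)}<1,\qquad U^\eta(z)<U^\eta(x).
$$

*Proof.* As $|z|\to\infty$, the Gram matrix of $F\cup\{z\}$ tends to $\operatorname{diag}(\mathbf K_F,1)$. Hence $w^{F\cup\{z\}}\to(w^F,1)$.

For (a), add sufficiently distant points one at a time. The old weights keep their signs, the total negative weight stays bounded, and each addition raises the total weight by at least $1/2$. So $\kappa$ tends to zero.

For (b), we have $\xi\to(1-\theta_0)\eta+\theta_0\delta_z$, where $\theta_0=1/(1+\mathbf 1^\top w^F)\in(0,1)$. Also $U^\eta(z)\to0$, while $U^\eta$ is a positive constant on $F$. ∎

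**Lemma A.3.** Let $k$ be a continuous, positive semidefinite, characteristic kernel on $Q=[0,1]^2$. There are a finite set $Z\subset Q$, functions $f_1,f_2\in\operatorname{span}\{k(\cdot,z):z\in Z\}$, and a Borel probability measure $\mu$ on $Q$, such that the image of $\mu$ under $\Phi=(f_1,f_2)$ is uniform on a nondegenerate rectangle.

*Proof.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For $j=1,2$, let $A_j^-$ and $A_j^+$ be the sides of $Q$ on which the $j$-th coordinate is $0$ and $1$.

The potentials of probability measures on a side form a convex subset of $\mathcal H$. This subset is compact because $k$ is continuous. The subsets for opposite sides are disjoint because $k$ is characteristic. Strict separation gives $f_j\in\mathcal H$ with

$$
a_j:=\max_{A_j^-}f_j<\min_{A_j^+}f_j=:b_j .
$$

Finite combinations of the functions $k(\cdot,z)$ are dense in $\mathcal H$, and convergence in $\mathcal H$ implies uniform convergence. We may therefore take $f_1,f_2$ to be such combinations.

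The Poincaré–Miranda theorem [9] states that a continuous map $Q\to\mathbb R^2$ has a zero if its $j$-th component is nonpositive on $A_j^-$ and nonnegative on $A_j^+$ for both $j$. Applying it to $\Phi-p$ shows that $\Phi(Q)$ contains every $p\in[a_1,b_1]\times[a_2,b_2]$.

A continuous surjection between compact metric spaces has a Borel right inverse [13, Chapter I]. Let $\mu$ be the image of the uniform distribution on the rectangle under such an inverse. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 5.1

By Lemmas A.1 and A.2(a), fix a mixed set $F$ with $\kappa=\kappa(F)\le\alpha_0/20$. We use this bound only through its consequence

$$
\varepsilon\kappa/\alpha\le1/20. \tag{4}
$$

Fix $z,\eta,\xi$ as in Lemma A.2(b), and put

$$
G=F\cup\{z\},\quad \theta=\xi(z),\quad A=\{x\in F:\eta(x)>0\},\quad B=F\setminus A .
$$

Let $\lambda>0$ be the smallest eigenvalue of $\mathbf K_G$, and let

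$$
\beta=\tfrac25\min_{b\in B}\big(|\eta(b)|-|\xi(b)|\big)>0 .
$$

None of these depends on $m$, $n$ or $\alpha$. We take $C$ large in terms of them. Note that $m\ge\varepsilon m\ge\varepsilon^2m\ge C$.

**Step 1: the dataset.** We place $n_x$ samples at each $x\in G$. Set

$$
n_z=\Big\lceil\frac{\varepsilon\theta m}{2}\Big\rceil,\qquad
\tau=\frac{n_z(1-\alpha m/n)}{\varepsilon\theta m},\qquad
\gamma=(1-\tau)\eta+\tau\xi .
$$

Once $\varepsilon\theta m\ge10$, we have $\tau\in[2/5,3/5]$. On $F$, the measure $\gamma$ has the sign of $\eta$ and satisfies $|\xi|\le|\gamma|\le|\eta|$. For $b\in B$ set

$$
n_b=\big\lceil\varepsilon n|\gamma(b)|/\alpha\big\rceil .
$$

By (4) and $n\ge5m$,

$$
n_z+\sum_{b\in B}n_b\le\frac n{20}+\frac{\varepsilon n}{10}+|G|. \tag{5}
$$

Divide the remaining samples among $A$ in proportion to $\eta$, rounding each share up or down. Since $\eta(A)=1+\kappa$, for large $C$ we get $P(a)\ge\frac34\eta(a)/(1+\kappa)$ for all $a\in A$. Also $\varepsilon(1+\kappa)\le21/20$ by (4). It follows that, for a constant $c_1>0$,

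$$
\varepsilon\eta(a)\le2P(a)\quad(a\in A),\qquad n_x\ge c_1\varepsilon m\quad(x\in G). \tag{6}
$$

We will use the following rounding fact twice. Suppose a measure $u$ on $G$ has integer mass and satisfies $0\le u(x)\le n_x$. Round each coordinate up or down, preserving the total mass and any integer coordinates. The result is $\nu_I$ for some index set $I$, and $\|\nu_I-u\|\le|G|$.

**Step 2: good subsets of size $m$ contain few samples from $B$.** Let $u=\alpha mP+\varepsilon m\gamma$, which has mass $m$. The definitions and (6) give

$$
u(z)=n_z,\qquad 0\le u(b)<1\le n_b\quad(b\in B),\qquad 0\le u(a)\le3mP(a)\le n_a\quad(a\in A).
$$

For $|I|=m$,

$$
m^2\mathcal L(I)=\varepsilon^2m^2\|\gamma\|^2+2\varepsilon m\langle\gamma,\nu_I-u\rangle+\|\nu_I-u\|^2 .
$$

The potential $U^\xi$ is constant on $G$. The potential $U^\eta$ is constant on $F$ and smaller at $z$. Hence $U^\gamma$ equals a constant $\ell$ on $F$, and $U^\gamma(z)<\ell$. Since $\nu_I-u$ has mass zero,

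$$
\langle\gamma,\nu_I-u\rangle=\big(\ell-U^\gamma(z)\big)\big(n_z-\nu_I(z)\big)\ge0 .
$$

This term vanishes for a rounding of $u$. Comparing $I$ with that rounding gives, for each $b\in B$,

$$
m^2\operatorname{Err}(I)\ge\lambda\big(\nu_I(b)-u(b)\big)^2-|G|^2. \tag{7}
$$

**Step 3: good subsets of size $t=\lfloor m/4\rfloor$ contain many.** Let $\pi=\alpha P+\varepsilon\xi$. For $b\in B$,

$$
\pi(b)\ge\varepsilon\big(|\gamma(b)|-|\xi(b)|\big)=\varepsilon(1-\tau)\big(|\eta(b)|-|\xi(b)|\big)\ge\beta\varepsilon. \tag{8}
$$

Its other entries are positive, so $\pi$ is a probability measure. We also have

$$
t\pi(z)\le\frac{n_z}{20}+\frac{n_z}{2},\qquad t\pi(b)\le\frac{n_b}{20},\qquad t\pi(a)\le\frac{3n_a}{20}.
$$

In particular,

$$
t\pi(x)\le\tfrac35n_x\qquad(x\in G). \tag{9}
$$

Because $U^\xi$ is constant on $G$, every $J$ with $|J|=t$ satisfies

$$
t^2\mathcal L(J)=\varepsilon^2t^2\|\xi\|^2+\|\nu_J-t\pi\|^2 .
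$$

Comparing $J$ with a rounding of $t\pi$ gives

$$
t^2\operatorname{Err}(J)\ge\lambda\big(\nu_J(b)-t\pi(b)\big)^2-|G|^2. \tag{10}
$$

**Step 4: proof of (b).** Fix $b\in B$ and take $c\le\beta/20$. For large $C$ we have $t\ge m/5$, so $|J\setminus I|\le\beta\varepsilon t/4$.

If $\nu_J(b)\le\beta\varepsilon t/2$, then (8) and (10) give

$$
\operatorname{Err}(J)\ge\frac{\lambda\beta^2\varepsilon^2}{4}-\frac{|G|^2}{t^2}.
$$

Otherwise $\nu_I(b)\ge\beta\varepsilon t/4\ge\beta\varepsilon m/20$, and (7) gives

$$
\operatorname{Err}(I)\ge\lambda\Big(\frac{\beta\varepsilon}{20}-\frac1m\Big)^2-\frac{|G|^2}{m^2}. \tag{11}
$$

Since $\varepsilon m\ge C$, both bounds are at least $c\varepsilon^2$ when $C$ is large and $c$ is small.

**Step 5: proof of (a).** Consider any run, and put $e_p=\nu_{I_p}-p\pi$. We show by induction that $\|e_p\|^2\le4p$ for $0\le p\le t$. This holds at $p=0$.

Assume it for some $p<t$. Since $\varepsilon^2m\ge C$, every $x\in G$ satisfies

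$$
|e_p(x)|\le\sqrt{m/\lambda}<\tfrac25c_1\varepsilon m\le\tfrac25n_x .
$$

By (9), every location of $G$ still has an unused sample. The score equals $U^{e_p}+\varepsilon pU^\xi$, and its second term is constant on $G$. So the next location $x$ minimises $U^{e_p}$ over $G$, which gives $\langle e_p,\delta_x-\pi\rangle\le0$. As in the standard analysis of herding,

$$
\|e_{p+1}\|^2\le\|e_p\|^2+\|\delta_x-\pi\|^2\le4(p+1).
$$

This completes the induction. By (8), for large $C$,

$$
\nu_{I_m}(b)\ge\nu_{I_t}(b)\ge\beta\varepsilon t-\sqrt{m/\lambda}>\beta\varepsilon t/2 .
$$

Hence (11) applies to $I_m$. ∎

### B.2 Proof of Theorem 5.2

Let $N=\lfloor m/4\rfloor\ge12$. Take $2N$ *heavy* locations with $3M$ samples each and $N$ *light* locations with $M$ samples each. Choose $M\ge5$ large enough that $n=7NM\ge m/\rho$.

Suppose first that the Gram matrix of the locations is the identity. At budget $t$, put $q=\alpha t/(7N)$. Then $t^2\mathcal L$ is the sum of the squared differences between the counts and their targets. The target is $3q$ at a heavy location and $q$ at a light one. Successive samples from one location therefore have the marginal costs

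$$
\text{heavy: }\ 1-6q,\ 3-6q,\ 5-6q,\dots\qquad\qquad\text{light: }\ 1-2q,\ 3-2q,\dots
$$

Both sequences increase, so an optimal subset pays the $t$ smallest costs.

*Budget $3N$.* Here $q\le3/7$. The first sample at each location costs at most $1-2q$. Every other sample costs at least $3-6q\ge1-2q+2/7$. A subset that meets exactly $r$ light locations thus has

$$
(3N)^2\operatorname{Err}\ge\tfrac27(N-r). \tag{12}
$$

*Budget $m$.* Here $18/35\le q\le1$. Call the first two samples at each heavy location *cheap*. There are $4N$ cheap samples, and each costs at most $3-6q\le1-2q-2/35$. All other samples cost at least $1-2q$, with equality for the first sample at each light location. Since $4N\le m\le4N+3$, an optimal subset takes all cheap samples and pays $1-2q$ for each remaining one. A subset that meets at least $r$ light locations omits at least $r-3$ cheap samples. Hence

$$
m^2\operatorname{Err}\ge\tfrac2{35}(r-3). \tag{13}
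$$

For an ordering, let $r$ be the number of light locations met at budget $3N$. If $r\le N/2$, the right side of (12) is at least $N/7$. Otherwise the right side of (13) is at least $N/70$. As $N\ge m/5$, one of the two errors is at least $1/(350m)$.

For GKHR at a time $t<3N$, an unvisited location has score at most $-q$, and a visited location has score at least $1-3q$. The difference is at least $1/7$. So GKHR visits all $3N$ locations before repeating one. Thus $r=N$, and (13) gives error at least $1/(350m)$ at budget $m$.

Finally, $k$ vanishes at infinity. We can therefore choose the locations one at a time so that their Gram matrix is arbitrarily close to the identity. The strict score comparisons persist, and the error bounds remain at least $1/(400m)$. ∎

### B.3 Proof of Corollary 5.3

Apply the construction in B.1 with $\alpha_0=\alpha$ and $n=rm$. As $m\to\infty$, the proportions $n_x/n$ converge to a probability measure $P_\infty$ on $G$. Convolve $P_\infty$ with a smooth probability density supported in the ball of radius $h$.

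By the law of large numbers, $n$ independent draws can be matched with the constructed dataset so that all but $o(n)$ pairs are within distance $h$, with probability tending to one. Put

$$
\omega_h=\max\{\|\delta_x-\delta_y\|:x\in G,\ |x-y|\le h\}.
$$

Under the matching, $\sqrt{\mathcal L(I)}$ changes by at most $2\omega_h+o(1)$, uniformly over $|I|\ge m/5$. Since $\sqrt{\mathcal L}\le2$, the error of such a set changes by at most $16\omega_h+o(1)$. Now $\omega_h\to0$ as $h\to0$. For a small fixed $h$, the claim follows from Theorem 5.1(b). ∎

### B.4 Proof of Theorem 5.4

We work in $\mathbb R^n$ with $\langle a,b\rangle=a^\top\mathbf Kb$, where $\mathbf K$ is the Gram matrix of the dataset. Put $p=\mathbf 1/n$ and $R=\max_i\|\delta_{x_i}-\alpha P\|^2$. Define

$$
J_t=\|\mathbf 1_{I_t}-\alpha tp\|^2,\qquad
V_t=\min\big\{\|u-\alpha tp\|^2:\ u\le\mathbf 1,\ \mathbf 1^\top u=t\big\}.
$$

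The feasible set is compact and contains the indicator of every $t$-subset. Also $J_0=V_0=0$. It therefore suffices to prove

$$
J_{t+1}-J_t\le V_{t+1}-V_t+R\qquad(0\le t<n). \tag{14}
$$

Indeed, summing gives $J_m\le V_m+Rm$, and dividing by $m^2$ gives $\operatorname{Err}(I_m)\le R/m$.

**Step 1: growth of the relaxed optimum.** Fix $t<n$. Let $u$ attain $V_t$, and put $v=u-\alpha tp$. By the Karush–Kuhn–Tucker conditions, there is a number $\ell$ such that $(\mathbf Kv)_i\le\ell$ for all $i$, with equality whenever $u_i<1$. Hence

$$
\langle v,u'-u\rangle\ge\ell\,\mathbf 1^\top(u'-u)\qquad\text{for all }u'\le\mathbf 1. \tag{15}
$$

Let $u'$ attain $V_{t+1}$. Expanding the square and using (15),

$$
V_{t+1}=\|v+(u'-u-\alpha p)\|^2\ge V_t+2\ell-2\alpha\langle v,p\rangle. \tag{16}
$$

**Step 2: two averages over unused samples.** Let $s=\mathbf 1_{I_t}$ and $e=s-u$. The vector of scores is $\mathbf K(v+e)$. We have $\mathbf 1^\top e=0$, and $e_i\ge0$ for $i\in I_t$. Taking $u'=s$ in (15) gives $\langle v,e\rangle\ge0$.

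The identity $\mathbf 1-s=(n-\alpha t)p-v-e$ now yields

$$
\langle e,\mathbf 1-s\rangle\le(n-\alpha t)\langle e,p\rangle. \tag{17}
$$

Next, let $\chi$ minimise $\|\chi\|^2$ among probability vectors supported outside $I_t$, and let $w$ be the minimum. By optimality, $(\mathbf K\chi)_i\ge w$ for $i\notin I_t$, with equality on the support of $\chi$. The maximum principle gives $(\mathbf K\chi)_i\le w$ for every $i$. So $(\mathbf K\chi)_i=w$ for all $i\notin I_t$, and

$$
\langle e,\chi\rangle=\sum_{i\in I_t}e_i\big((\mathbf K\chi)_i-w\big)\le0. \tag{18}
$$

**Step 3: the greedy choice.** Consider

$$
\pi=\frac{\alpha(\mathbf 1-s)+\varepsilon n\chi}{n-\alpha t}.
$$

Since $\alpha(n-t)+\varepsilon n=n-\alpha t$, this is a probability vector on the unused indices. The smallest score among those indices is at most their $\pi$-average. By (17), (18) and $\mathbf Kv\le\ell\mathbf 1$,

$$
\big(\mathbf K(v+e)\big)_{i_{t+1}}\le\langle v+e,\pi\rangle\le\ell+\alpha\langle e,p\rangle .
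$$

Therefore

$$
\begin{aligned}
J_{t+1}-J_t&\le2\big(\mathbf K(v+e)\big)_{i_{t+1}}-2\alpha\langle v+e,p\rangle+R\\
&\le2\ell-2\alpha\langle v,p\rangle+R .
\end{aligned}
$$

Together with (16), this proves (14). Finally, $R\le(1+\alpha)^2K\le4K$ in general, and $R\le(1+\alpha^2)K\le2K$ when $k\ge0$. ∎

### B.5 Proof of Proposition 5.5

Put $w_t=\nu_{I_t}-\alpha tP$ and $y_t=\|w_t\|$. Let $x$ be the next selected sample, so that $w_{t+1}=w_t+\delta_x-\alpha P$ and $\|\delta_x-\alpha P\|\le2$.

The unused samples have counting measure $(n-\alpha t)P-w_t$. The score of $x$ is at most their average score. Hence

$$
\langle w_t,\delta_x-\alpha P\rangle\le\frac{\varepsilon n\langle w_t,P\rangle-y_t^2}{n-t}\le\frac{y_t(nC_\alpha-y_t)}{n-t}. \tag{19}
$$

We prove $y_t\le tC_\alpha+2\sqrt t$ by induction, starting from $y_0=0$. If $y_t<tC_\alpha$, then $y_{t+1}\le tC_\alpha+2$, which suffices. Otherwise the right side of (19) is at most $y_tC_\alpha$, and

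$$
y_{t+1}^2\le(y_t+C_\alpha)^2+4\le\big((t+1)C_\alpha+2\sqrt t\big)^2+4\le\big((t+1)C_\alpha+2\sqrt{t+1}\big)^2 .
$$

The result follows from $\mathcal L(I_m)=y_m^2/m^2$. ∎

### B.6 Proof of Theorem 5.6

Replacing $k$ by $(1+k)/2$ affects neither the hypotheses nor the maximum principle. So assume $0\le k\le1$. Since $k$ is characteristic, $k(x,y)<1$ whenever $x\ne y$.

**Step 1: a reference measure.** Take $Z$, $\Phi$ and $\mu$ from Lemma A.3. The measure $\mu$ has no atoms, so we can choose $x_0\in\operatorname{supp}\mu\setminus Z$.

Replace $\mu$ by its normalised restriction to a small closed ball around $x_0$ that misses $Z$. Its image under $\Phi$ still has a bounded density on $\mathbb R^2$. As the ball shrinks, $\int k(x,y)^2d\mu(y)$ tends to $k(x,x_0)^2$. This limit equals one at $x=x_0$ and is smaller on $Z$. We can therefore fix the ball, and then a small $a>0$, so that

$$
\zeta=\mu+a\sum_{z\in Z}\delta_z,\qquad W(x)=\int k(x,y)^2\,d\zeta(y)
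$$

satisfy $W(x_0)>\max_ZW$.

Let $S=\operatorname{supp}\zeta$, and let $x_*$ maximise $W$ on $S$. Since $x_0\in S$, we have $x_*\notin Z$.

**Step 2: small balls have quadratic mass.** Define

$$
\Delta(x)=\int\big(k(x,y)-k(x_*,y)\big)^2\,d\zeta(y),\qquad B_h=\{x\in S:\Delta(x)<h^2\}.
$$

The function $\Delta$ is continuous. If $\Delta(x)=0$, then $k(x,\cdot)=k(x_*,\cdot)$ on $S$. Evaluating at $x_*$ gives $k(x,x_*)=1$, so $x=x_*$. In particular, $B_h$ misses $Z$ for small $h$.

By the Cauchy–Schwarz inequality, there is $c>0$ with

$$
\Delta(x)\ge a\sum_{z\in Z}\big(k(x,z)-k(x_*,z)\big)^2\ge c\,|\Phi(x)-\Phi(x_*)|^2 .
$$

So $\Phi(B_h)$ lies in a disc of radius $h/\sqrt c$. The density bound gives a constant $M>0$ such that

$$
\zeta(B_h)=\mu(B_h)\le Mh^2\qquad\text{for all small }h. \tag{20}
$$

**Step 3: a potential with a quadratic maximum.** We use the standard fact that a farthest point of a set in Hilbert space is exposed with a quadratic gap. Let $dg(y)=k(x_*,y)\,d\zeta(y)$, so that $0\le g\le\zeta$. For $x\in S$, expanding $\Delta$ gives

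$$
U^g(x_*)-U^g(x)=\frac{W(x_*)-W(x)+\Delta(x)}2\ge\frac{\Delta(x)}2. \tag{21}
$$

**Step 4: cutting the hole.** Let $\nu$ be the restriction of $g$ to the compact set $E=S\setminus B_h$. For small $h$, this set contains $Z$ and is therefore nonempty. Put

$$
\omega(x)=\max_y|k(x,y)-k(x_*,y)|\le1 .
$$

By (20) and (21),

$$
U^\nu(x_*)-U^\nu(x)\ge\frac{\Delta(x)}2-Mh^2\omega(x)\qquad(x\in E).
$$

The function $\omega$ is continuous and vanishes at $x_*$, which is the only zero of $\Delta$. By compactness, there is $r>0$ such that $\Delta(x)\le r$ implies $\omega(x)\le1/(4M)$. Fix a small $h$ with $h^2\le r/(4M)$, and let $x\in E$, so that $\Delta(x)\ge h^2$.

- If $\Delta(x)\le r$, then $Mh^2\omega(x)\le h^2/4\le\Delta(x)/4$.
- If $\Delta(x)>r$, then $Mh^2\omega(x)\le r/4\le\Delta(x)/4$.

In both cases,

$$
U^\nu(x_*)-U^\nu(x)\ge h^2/4 .
$$

In particular, $\nu\ne0$.

Finally, partition $E$ into finitely many small Borel sets, and move the mass of each set to one of its points. By uniform continuity of $k$, we can make the resulting change in the potential at most $h^2/16$ everywhere. The new measure is finitely supported in $E$, and its potential is larger at $x_*$ than anywhere on $E$. It violates the maximum principle. ∎

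### B.7 Proof of Theorem 5.7

Part (i) follows from Theorems 5.2 and 5.4. The upper bound in (ii) follows from Proposition 5.5, because $\operatorname{Err}\le\mathcal L$ and $C_\alpha\le\varepsilon$.

For the lower bound in (ii), take $c,C$ from Theorem 5.1 with $\alpha_0=0.9$. Theorem 5.2 always gives $\mathcal E_k\ge1/(400m)$. If $\varepsilon^2m<C$, this is at least $(\varepsilon^2+1/m)/(400(C+1))$. Otherwise Theorem 5.1, with $n=\lceil m/\rho\rceil$, also gives $\mathcal E_k\ge c\varepsilon^2$, and we average the two bounds.

If $d\ge2$, apply Theorem 5.6 to the restriction of $k$ to a planar unit square. The statement for fixed $\alpha$ follows from Theorem 5.4 and from Theorem 5.1 with $\alpha_0=\alpha$. ∎

### B.8 Proof of Corollary 6.1

By scaling, take $\sigma=1$, and work in a plane. Let $F$ consist of the vertices and the centre of an equilateral triangle with side one. Put $p=1+2e^{-1}$ and $q=e^{-1/3}$. The vertex weight $w_1$ and the centre weight $w_0$ solve

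$$
pw_1+qw_0=1,\qquad 3qw_1+w_0=1 .
$$

Hence

$$
w_1=\frac{1-q}{p-3q^2}\in(1.44,1.46),\qquad w_0=\frac{p-3q}{p-3q^2}\in(-2.13,-2.10).
$$

So $F$ is mixed, and $\kappa(F)=|w_0|/(3w_1-|w_0|)<1$. For $\alpha\ge0.96$ we have $\varepsilon\kappa/\alpha\le1/24$. Thus (4) holds, and the proof in B.1 applies to this $F$ with absolute constants.

By (5), for large $C$ each vertex receives at least $0.3n$ samples. At least $6(0.3n)^2=0.54n^2$ ordered pairs are then at distance exactly one. The median pairwise distance is therefore one, whether or not the pairs $(i,i)$ are counted. ∎

## C Limitation

Our results concern the $\alpha$-MMD objective, and they do not measure the accuracy of a model trained on the selected samples. The lower bounds use distant points, so they do not classify kernels on a prescribed compact domain. Theorem 5.1 does not cover $\alpha=0$, and Theorem 5.2 is proved only for $\alpha\ge0.9$. The bounds for general orderings use the same $\alpha$ at both budgets. They do not restrict methods that choose a new subset for each budget.
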